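\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,\,#2\rangle}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hT}{\widehat{\Theta}_{\lambda}}
\newcommand{\hZ}{\widehat{Z}_{\lambda}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{GLAD Revisited: Linear Convergence and Recovery\\ from One Matrix Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a sparse precision matrix is a standard way to learn a conditional independence graph. The \texttt{GLAD} network of Shrivastava et al.\ does this by unrolling an Alternating Minimization (AM) algorithm, and their main theorem says that AM converges linearly to a point near the true precision matrix. However, the proof needs a Lipschitz estimate for a matrix square root, a comparison with the graphical lasso, and the consistency theorem of Rothman et al. We give a short proof that needs none of these. It applies one elementary inequality for the matrix inverse twice, first for the contraction and then for the statistical error. We also make explicit a boundedness condition that the original proof uses without stating, and show that the error bound is false without it.
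\end{abstract}

\section{Introduction}

The zeros of a Gaussian precision matrix encode conditional independence, so recovering a sparse graph from samples amounts to estimating this matrix. A data-driven approach is to unroll an iterative estimator and learn its parameters. \texttt{GLAD} \citep{glad} is such a model. It is built on an Alternating Minimization (AM) algorithm for a quadratic penalty relaxation of the graphical lasso. Theorem~1 of that paper supports the design: the error of an AM iterate is at most a linearly decaying optimization error plus a statistical error.

However, the proof is long and indirect. For the optimization error, it studies the closed form of the update. It proves a scalar inequality for square roots, lifts it to matrices through two eigendecompositions, and bounds the spectra that appear. For the statistical error, it compares the limit of AM with the graphical lasso estimator and then imports the error bound of \citet{rothman} for that estimator.

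In this paper, we work with the equation that the update solves. The resulting proof has the following features:
\begin{itemize}[leftmargin=*,nosep]
\item Both errors are bounded by the same step: subtract two expressions for inverse matrices and take the inner product with the error.
\item The limit of AM is compared directly with the truth. The term $d^2/\lambda$ in the rate comes from the inequality $t(\rho-\lambda t)\le\rho^2/(4\lambda)$, used once per matrix entry.
\item No convergence or consistency theorem is imported. For fixed $\lambda$, the probabilistic input is a variance computation. A $\chi^2$ tail bound covers growing $\lambda$.
\end{itemize}

\medskip
\noindent{\bf Related works.} The theorem is due to \citet{glad}, and theirs is the only earlier proof that we know. Our tools are classical. Lemma~\ref{lem:inverse} is the familiar local strong monotonicity of the gradient of $-\log\det$. \citet{rockafellar} used strong monotonicity to show that a proximal step is a contraction. \citet{gista} proved linear convergence of G-ISTA, and we follow them in using the nonexpansiveness of soft thresholding and in bounding the iterates by the initial error. \citet{hausner} treat AM with general quadratic coupling under a quadratic growth assumption, and bound the objective gap.

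On the statistical side, \citet{rothman} use a Taylor expansion of the objective on a sphere around the truth; see also \citet{rigollet}. The closest argument to ours is that of \citet{loh}, who pair a stationarity condition with the error, apply monotonicity of the gradient, and split the entries by the true support. Their penalties have positive slope at zero, whereas eliminating the auxiliary variable of AM gives a Huber penalty, which is flat there. Our contribution is to observe that this flatness costs at most $\rho^2/(4\lambda)$ per entry, so that one inequality proves both halves of the theorem.

\section{Sparse Graph Recovery Problem and Alternating Minimization}

Let $x^{(1)},\dots,x^{(m)}$ be independent $\mathcal N(0,\Sigma^*)$ vectors of dimension $d\ge2$. The goal is to estimate $\Theta^*=(\Sigma^*)^{-1}$ from $\hS=\frac1m\sum_l x^{(l)}x^{(l)\top}$. We write $\ip AB=\tr(A^\top B)$, and use $\norm{\cdot}_F$, $\norm{\cdot}_2$ and $\norm{\cdot}_1$ for the Frobenius, spectral and entrywise $\ell_1$ norms. Soft thresholding, $\eta_\tau(t)=\sign(t)(|t|-\tau)_+$, acts on matrices entrywise.

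Given $\rho,\lambda>0$, let $(\hT,\hZ)$ minimize
\begin{equation}\label{eq:objective}
f(\Theta,Z)=-\log\det\Theta+\tr(\hS\Theta)+\rho\norm Z_1+\tfrac\lambda2\norm{Z-\Theta}_F^2
\end{equation}
over symmetric positive definite (SPD) $\Theta$ and symmetric $Z$.\footnote{\citet{glad} write the constraint that $Z$ is SPD, but their update and proof use unconstrained thresholding. Nothing is lost by dropping it. Since the SPD cone is open and $f$ is convex, a constrained minimizer, when it exists, is also an unconstrained one.} From any symmetric $\Theta_0$, the AM algorithm computes, for $k\ge0$,
\begin{equation}\label{eq:am}
Z_k=\eta_{\rho/\lambda}(\Theta_k),\qquad
\Theta_{k+1}=\tfrac12\Big(-Y+\sqrt{Y^2+\tfrac4\lambda I}\Big),\quad\text{where } Y=\tfrac1\lambda\hS-Z_k .
\end{equation}
Soft thresholding is onto, so every symmetric starting value $Z_0$ is covered.

\section{Theoretical Analysis}\label{sec:theory}

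We keep the two assumptions of \citet{glad}. The quantities $d,s,\rho,\lambda$ and $\Sigma^*$ may vary with $m$, and $\OP$ denotes boundedness in probability.

\begin{assumption}\label{as:sparse}
At most $s$ off-diagonal entries of $\Theta^*$ are nonzero.
\end{assumption}

\begin{assumption}\label{as:spectrum}
The eigenvalues of $\Sigma^*$ lie in a fixed interval $[\epsilon_1,\epsilon_2]$ with $\epsilon_1>0$.
\end{assumption}

The original Assumption~\ref{as:spectrum} also bounds $\norm{\hS}_2$, which we do not need. The original analysis is for a fixed $\lambda$. We also allow any sequence of values of $\lambda$, provided that
\begin{equation}\label{eq:rho}
5\epsilon_2\sqrt{(\log d)/m}\le\rho<\epsilon_2 .
\end{equation}
This is the usual choice of a large enough constant in $\rho$, as in Eq.~(15) of \citet{rothman}. The target rate is
\[
r:=\sqrt{\frac{(\log d)/m}{\min\big(\frac1{d+s},\frac\lambda{d^2}\big)}}
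=\sqrt{\max\Big(d+s,\frac{d^2}\lambda\Big)\frac{\log d}m}.
\]

\begin{theorem}\label{thm:main}
For every sample and all $\rho,\lambda>0$, the objective \eqref{eq:objective} has a unique minimizer, and AM converges to it linearly:
\begin{equation}\label{eq:linear}
\norm{\Theta_k-\hT}_F\le C_\lambda\norm{\Theta_{k-1}-\hT}_F\quad(k\ge1),\qquad C_\lambda=\frac{\lambda M}{1+\lambda M}\in(0,1),
\end{equation}
where $M=\norm{\hT}_2\big(\norm{\hT}_2+\norm{\Theta_0-\hT}_F\big)$.

Suppose that Assumptions \ref{as:sparse} \& \ref{as:spectrum} hold, that $\rho\asymp\sqrt{(\log d)/m}$, and that $\lambda$ is bounded above or \eqref{eq:rho} holds. Then
\begin{equation}\label{eq:stat}
\norm{\hT-\Theta^*}_F\le\big(1+\norm{\hT}_2\big)\,\OP(r).
\end{equation}
If $r\to0$, or more generally if $\norm{\hT}_2=\OP(1)$, then simultaneously for all $k\ge1$,
\begin{equation}\label{eq:main}
\norm{\Theta_k-\Theta^*}_F\le C_\lambda\norm{\Theta_{k-1}-\hT}_F+\OP\left(\sqrt{\frac{(\log d)/m}{\min\big(\frac1{d+s},\frac\lambda{d^2}\big)}}\right).
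\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Statements \eqref{eq:linear} and \eqref{eq:main} form Theorem~1 of \citet{glad}, where \eqref{eq:main} is printed without a condition on $r$ or $\hT$. The two versions compare as follows:
\begin{itemize}[leftmargin=*]
\item {\bf The original proof uses the same condition.} It takes the graphical lasso objective $\mathcal G$ to be $\sigma_{\mathcal G}$-strongly convex and absorbs $\sigma_{\mathcal G}$ into the $\mathcal O$ notation. Let $v$ be a top unit eigenvector of $\hT$. For small $t>0$, the $\ell_1$ term is affine along $\hT+tvv^\top$, so $\mathcal G$ has second derivative $(\norm{\hT}_2+t)^{-2}$ along this ray. Hence $\norm{\hT}_2\le\sigma_{\mathcal G}^{-1/2}$, and treating $\sigma_{\mathcal G}$ as a constant presupposes that $\norm{\hT}_2$ is bounded. We prove this boundedness whenever $r\to0$.

\item {\bf The condition cannot be dropped.} If $r$ is bounded, letting $k\to\infty$ in \eqref{eq:main} gives $\norm{\hT}_2=\OP(1)$, so the condition is then necessary as well as sufficient. Appendix~\ref{app:example} gives an example with $\lambda=1$ and $r\to1$ that meets the printed hypotheses and violates \eqref{eq:main}.

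\item {\bf The contraction factor depends on the same quantities.} The original $C_\lambda$ also involves the sizes of the starting point and the minimizer. Ours can be chosen independently of the sample; see the end of Appendix~\ref{app:proof}.
\end{itemize}

\section{Conclusion \& Future work}

The guarantee behind \texttt{GLAD} follows from the stationarity equations of AM and the monotonicity of the matrix inverse. One regime deserves further study: $(d+s)(\log d)/m\to0$ while $d^2(\log d)/(\lambda m)\to\infty$, so that the rate $r$ diverges. The bound \eqref{eq:stat} holds there, but neither our proof nor the original one decides whether its factor $1+\norm{\hT}_2$ can always be removed.

\appendix
\section*{Appendix}

\section{Derivation of the Stationarity Equations}\label{app:derive}

The matrix $\Theta_{k+1}$ in \eqref{eq:am} is SPD and satisfies $\Theta_{k+1}(\Theta_{k+1}+Y)=I/\lambda$. Thus, for $k\ge1$,
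\begin{equation}\label{eq:step}
\Theta_k^{-1}=\hS+\lambda(\Theta_k-Z_{k-1}).
\end{equation}

For fixed $\Theta$, the unique best $Z$ in \eqref{eq:objective} is $\eta_{\rho/\lambda}(\Theta)$. Using $\tr(\hS\Theta)\ge0$ and applying $\rho|z|+\frac\lambda2(z-t)^2\ge\rho t-\frac{\rho^2}{2\lambda}$ to the diagonal entries, we get
\[
f\big(\Theta,\eta_{\rho/\lambda}(\Theta)\big)\ge\rho\tr\Theta-\log\det\Theta-\frac{d\rho^2}{2\lambda}.
\]
The right side tends to $\infty$ when an eigenvalue of $\Theta$ tends to $0$ or $\infty$, so a minimizer exists. Fix any minimizer $(\hT,\hZ)$. It satisfies $\hZ=\eta_{\rho/\lambda}(\hT)$ and $\nabla_\Theta f=0$, that is,
\begin{equation}\label{eq:fixed}
\hT^{-1}=\hS+U,\qquad U:=\lambda(\hT-\hZ).
\end{equation}
By the definition of soft thresholding, $U$ is the matrix $\lambda\hT$ with each entry clipped to $[-\rho,\rho]$.

\section{Convergence Rate and Recovery Analysis}\label{app:proof}

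We write $W:=\hS-\Sigma^*$ for the sampling noise. The first lemma drives both halves of the proof. The second bounds the part of the noise that exceeds $\rho$.

\begin{lemma}\label{lem:inverse}
For SPD matrices $A$ and $B$,
\[
\norm{A-B}_F^2\le\norm A_2\norm B_2\,\ip{B^{-1}-A^{-1}}{A-B}.
\]
\end{lemma}

\begin{proof}
Let $E=A^{-1/2}(A-B)B^{-1/2}$. Since $B^{-1}-A^{-1}=A^{-1}(A-B)B^{-1}$, the inner product equals $\norm E_F^2$. Now take norms in $A-B=A^{1/2}EB^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:spectrum}, if $\lambda$ is bounded above or \eqref{eq:rho} holds, then $\norm{\eta_\rho(W)}_F=\OP(r)$.
\end{lemma}

\begin{proof}
We have $\mathbb E W_{ij}^2=\big(\Sigma^*_{ii}\Sigma^*_{jj}+(\Sigma^*_{ij})^2\big)/m\le2\epsilon_2^2/m$. Hence $\norm{\eta_\rho(W)}_F\le\norm W_F=\OP(d/\sqrt m)$, which is $\OP(r)$ if $\lambda$ or $d$ is bounded.

By passing to subsequences, it remains to treat $d\to\infty$ under \eqref{eq:rho}. We use the standard bound $\mathbb P(|\chi_m^2/m-1|\ge t)\le2e^{-mt^2/8}$ for $0<t<1$ \citep[Example~2.11]{wainwright}, with $t=\rho/\epsilon_2$. For a fixed vector $u$, the variable $u^\top\hS u$ has the law of $(u^\top\Sigma^*u)\chi_m^2/m$. So, outside an event of probability at most $4d^{2-25/8}\to0$, we have $|u^\top Wu|\le\rho\norm u^2$ for all sums and differences $u_\pm=\mathbf e_i\pm\mathbf e_j$ of coordinate vectors. Then $4|W_{ij}|=|u_+^\top Wu_+-u_-^\top Wu_-|\le4\rho$ for all $i,j$, and so $\eta_\rho(W)=0$.
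\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]\mbox{}

\smallskip
\noindent\underline{\it (1) Error between $\Theta_k$ and $\hT$}
\smallskip

Let $e_k=\norm{\Theta_k-\hT}_F$. Subtracting \eqref{eq:step} from \eqref{eq:fixed} gives
\[
\hT^{-1}-\Theta_k^{-1}=\lambda(Z_{k-1}-\hZ)-\lambda(\Theta_k-\hT).
\]
Soft thresholding is $1$-Lipschitz, so $\norm{Z_{k-1}-\hZ}_F\le e_{k-1}$. By Lemma~\ref{lem:inverse} and Cauchy--Schwarz,
\[
e_k^2\le\lambda\norm{\Theta_k}_2\norm{\hT}_2\;e_k\,(e_{k-1}-e_k).
\]
Hence $e_k\le e_{k-1}$ for every $k\ge1$, and so $\norm{\Theta_k}_2\le\norm{\hT}_2+e_0$. The same inequality now gives $e_k\le\lambda M(e_{k-1}-e_k)$, which is \eqref{eq:linear}. The iterates converge to whichever minimizer was fixed, so the minimizer is unique.

\medskip
\noindent\underline{\it (2) Error between $\hT$ and $\Theta^*$}
\smallskip

Let $\Delta=\hT-\Theta^*$ and $\kappa=\norm{\hT}_2/\epsilon_1$. By \eqref{eq:fixed}, $(\Theta^*)^{-1}-\hT^{-1}=-(W+U)$. Since $\norm{\Theta^*}_2\le1/\epsilon_1$, Lemma~\ref{lem:inverse} gives
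\[
\norm\Delta_F^2\le-\kappa\,\ip{W+U}{\Delta}.
\]
Write $W=\eta_\rho(W)+V$, so that $|V_{ij}|\le\rho$. Consider one entry, and put $t=|\Delta_{ij}|$.
\begin{itemize}[leftmargin=*]
\item If $\Theta^*_{ij}\ne0$, then $-(V_{ij}+U_{ij})\Delta_{ij}\le2\rho t$. There are at most $d+s$ such entries.
\item If $\Theta^*_{ij}=0$, then $U_{ij}$ is $\lambda\Delta_{ij}$ clipped to $[-\rho,\rho]$. Therefore
\begin{equation}\label{eq:scalar}
-(V_{ij}+U_{ij})\Delta_{ij}\le\rho t-t\min(\lambda t,\rho)=t(\rho-\lambda t)_+\le\frac{\rho^2}{4\lambda}.
\end{equation}
\end{itemize}
Summing over the entries and using Cauchy--Schwarz, we obtain
\[
\norm\Delta_F^2\le\kappa\big(a\norm\Delta_F+b^2\big),\qquad a:=2\rho\sqrt{d+s}+\norm{\eta_\rho(W)}_F,\qquad b:=\frac{\rho d}{2\sqrt\lambda}.
\]
Solving this quadratic inequality yields
\begin{equation}\label{eq:finite}
\norm\Delta_F\le\kappa a+\sqrt\kappa\,b\le(1+\kappa)(a+b).
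\end{equation}
By Lemma~\ref{lem:noise} and $\rho\asymp\sqrt{(\log d)/m}$, we have $a+b=\OP(r)$. This proves \eqref{eq:stat}.

\medskip
\noindent\underline{\it (3) Error between $\Theta_k$ and $\Theta^*$}
\smallskip

If $\norm{\hT}_2=\OP(1)$, then \eqref{eq:main} follows from \eqref{eq:linear}, \eqref{eq:stat} and the triangle inequality. If $r\to0$, then \eqref{eq:stat} gives, with probability tending to one,
\[
\norm{\hT}_2\le\norm{\Theta^*}_2+\norm\Delta_F\le1/\epsilon_1+\tfrac12\big(1+\norm{\hT}_2\big).
\]
On this event $\norm{\hT}_2\le1+2/\epsilon_1$, so the first case applies.
\end{proof}

\noindent{\bf Objective values.} The convex function $f$ is Lipschitz near its minimizer, and $\norm{Z_k-\hZ}_F\le e_k$. So $f(\Theta_k,Z_k)-\min f=\mathcal O(C_\lambda^k)$ as well.

\medskip
\noindent{\bf A factor independent of the sample.} We use an a priori bound of the kind given by \citet{banerjee} for the graphical lasso. Take the inner product of \eqref{eq:fixed} with $\hT$. The matrices $U$ and $\hT$ have the same signs, so the scalar bound in \eqref{eq:scalar} gives
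\[
d\ge\sum\nolimits_iU_{ii}(\hT)_{ii}\ge\rho\tr\hT-\frac{d\rho^2}{4\lambda}.
\]
Thus $\norm{\hT}_F\le\tr\hT\le\beta:=d/\rho+d\rho/(4\lambda)$, and $M$ may be replaced by $\beta(2\beta+\norm{\Theta_0}_F)$.

\medskip
\noindent{\bf Unknown mean.} If the sample mean is subtracted before forming $\hS$, then $W$ has the law of $\frac{m-1}mW'-\Sigma^*/m$, where $W'$ is the noise for $m-1$ samples. In this representation, $\norm{\eta_\rho(W)}_F\le\norm{\eta_\rho(W')}_F+\epsilon_2\sqrt d/m$. The proof of Lemma~\ref{lem:noise} applies to $W'$, with $25/8-o(1)$ in place of $25/8$. So the theorem is unchanged.

\section{Necessity of the Boundedness Condition}\label{app:example}

This section is not used in the proof of Theorem~\ref{thm:main}. It shows that \eqref{eq:main} does not follow from the hypotheses printed in \citet{glad} alone.

\begin{proposition}
There is a sequence of models with $d\to\infty$ that satisfies Assumptions \ref{as:sparse} \& \ref{as:spectrum}, with $\lambda=1$, $\rho\sim12\sqrt{(\log d)/m}$ and $r\to1$, such that with probability tending to one,
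\[
\norm{\hS}_2\le2\qquad\text{and}\qquad\norm{\hT-\Theta^*}_F^2\ge(1-o(1))\,d/48 .
\]
In particular, \eqref{eq:main} fails as $k\to\infty$.
\end{proposition}

\begin{proof}
Let $d=3^n$, and index the coordinates by $\mathbb Z_3^n$. The Fourier matrix $F_{uv}=d^{-1/2}e^{2\pi\mathrm i\,u\cdot v/3}$ is symmetric and unitary, so $\Theta^*:=2I+\operatorname{Re}F$ has its eigenvalues in $[1,3]$. Take
\[
\epsilon_1=\tfrac13,\quad\epsilon_2=1,\quad s=d^2-d,\quad\lambda=1,\quad\rho=12/d,\quad m=\lceil d^2\log d\rceil .
\]
Then $r\to1$ and $\mathbb E\norm W_F^2\le2/\log d$. Hence $\norm{\hS}_2\le2$ with probability tending to one, and we work on this event.

Let $N$ count the entries of $\hT$ that are at most $-\rho$. The matrix $U$ equals $-\rho$ at these entries and is at most $\rho$ elsewhere. With $\mathbf 1$ the all-ones vector, \eqref{eq:fixed} gives
\[
0<\mathbf 1^\top\hT^{-1}\mathbf 1\le2d+\rho(d^2-2N),\qquad\text{so}\qquad N<\tfrac7{12}d^2 .
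\]
On the other hand, $u\cdot v\ne0$ for $\frac23d(d-1)$ pairs $(u,v)$. So at least $\frac23d^2-2d$ off-diagonal entries of $\Theta^*$ equal $-1/(2\sqrt d)$. At $d^2/12-2d$ or more of these positions, the entry of $\hT$ exceeds $-\rho$. For large $d$, it follows that
\[
\norm{\hT-\Theta^*}_F^2\ge\Big(\frac{d^2}{12}-2d\Big)\Big(\frac1{2\sqrt d}-\frac{12}d\Big)^2=(1-o(1))\,\frac d{48}.\qedhere
\]
\end{proof}

\end{document}
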